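# Exploration Design for Model-Free Aggregative Optimization: Unavoidable Bias on Lazy Undirected Networks and Exactness on Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-free method `ARGFree` addresses aggregative cooperative optimization by perturbing the agents' decisions and tracking the perturbed costs by consensus. This paper asks which exploration signals lead it to the optimizer. We identify its small-stepsize limit under general stationary exploration. The limit is an equilibrium in which the weight that one agent gives to another's cost depends on the autocorrelation of the signal. White noise yields a Kantian equilibrium, and exploration momentum yields round-trip PageRank weights. We then prove that no stationary signal gives the cooperative weights on any network with a symmetric positive semidefinite weight matrix. For $N$ agents and coherence time $T$, the least possible bias is of order $\min\{1,N/T^2\}$, up to spectral-gap factors, whereas momentum gives $\min\{1,N/T\}$. Directed networks behave differently: on every directed ring with at least eight agents, an explicit Gaussian signal removes the bias exactly, with no other change to the algorithm.

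## I. Introduction

Many networked systems, from robot teams to energy communities, couple their members through a single collective quantity. Aggregative cooperative optimization [2] models such systems by the problem

$$
\min_{x}\ f(x):=\frac1N\sum_{i=1}^N\tilde f_i(x_i,\sigma_{\rm f}(x)),\qquad \sigma_{\rm f}(x):=\frac1N\sum_{i=1}^N\phi_i(x_i). \tag{1}
$$

At a solution, each agent accounts for its effect on every cost in the network, with weight $1/N$ on each.

Mehrnoosh, Speciale, Brumali, Notarstefano and Bianchin [1] proposed to solve (1) from function values alone. In their method, `ARGFree`, a perturbation passes through two consensus trackers, one for the aggregate and one for the cost. Each agent then multiplies the output by its *current* perturbation. The variant `ARGFree-EM` adds momentum to the perturbation so that the trackers can follow it.

A perturbation needs time to reach another agent and return. Its autocorrelation therefore determines how much of that agent's cost enters the update. This raises the question studied here: *can the exploration signal be chosen so that all costs receive the correct weight?*

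*a) Related work.* Two lines of research are relevant.

*Tracking of cost values:* The closest work is [1], which states an error term of order $\delta\,E\|u_{k+1}-u_k\|^2$ for exploration $u_k$ and smoothing ratio $\delta$. We find that the increments of $u_k$ do govern the bias, but that the bias does not vanish with $\delta$. Section VI explains the discrepancy. Consensus on measured costs also appears in collaborative extremum seeking [3] and multi-agent policy search [4]. The methods in [5], [6] pair delayed cost values with the perturbations that produced them, at the price of transmitting a table or a queue. It was observed in [7] that fresh random directions can prevent a gradient tracker from reaching consensus.

*Correlated exploration:* For centralized one-point methods, exploration with memory can create a bias proportional to the stepsize [8]. The bias studied here comes from the network and persists as the stepsize vanishes. To our knowledge, neither the impossibility of removing it on undirected networks nor its exact cancellation on directed ones has been shown before.

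*b) Contributions.* We make three contributions. First, we identify the point at which `ARGFree` settles under general stationary exploration (Theorem 2). Second, we show that every such signal is biased on every lazy undirected network, and we bound the bias from both sides (Theorem 5). This determines the optimal dependence on coherence time, which improves quadratically on momentum (Corollary 6). Third, we construct unbiased signals on directed rings (Theorem 7). We also show that, on any network, the obstruction disappears if the update uses a filtered copy of the perturbation (Proposition 8).

*c) Organization.* Section II sets up the problem, Section III describes the limit, and Section IV gives the design results. Section V proves the theorems. Section VI treats formation control, and Section VII concludes. The shorter proofs are in the appendices.

*d) Notation.* We write $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$, with $x_i\in\mathbb R^{n_i}$ and $N\ge2$. At time $k$, the stacked vector is $x_k$ and its blocks are $x_i^k$. The aggregate lies in $\mathbb R^d$, and $\nabla\phi_i\in\mathbb R^{n_i\times d}$. The partial gradients of $\tilde f_i$ are $\nabla_1\tilde f_i$ and $\nabla_2\tilde f_i$. Finally, $J:=\frac1N\mathbf 1\mathbf 1^\top$, and $\mathrm i$ is the imaginary unit.

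## II. Problem setting

### A. Problem formulation

**Assumption 1 (*Network*).** The weight matrix $A=[a_{ij}]$ is nonnegative and doubly stochastic, and $\rho_A:=\|A-J\|<1$.

**Assumption 2 (*Costs*).** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$. The maps $\nabla\tilde f_i$, $\phi_i$ and $\nabla\phi_i$ are Lipschitz. Either all $\phi_i$ are affine, or all $\nabla_2\tilde f_i$ are bounded.

For local inputs $v_i^k$, let $y=\mathcal H[v]$ denote the output of the dynamic consensus tracker

$$
y_i^0=v_i^0,\qquad y_i^{k+1}=\sum_j a_{ij}y_j^k+v_i^{k+1}-v_i^k .
$$

Given a deterministic initial point and $\alpha,\delta>0$, we study the recursion

$$
\begin{aligned}
x_i^{k+1}&=x_i^k-\alpha\,\frac{p_i^k-z_i^k}{\delta}\,\hat u_i^k,\\
\sigma&=\mathcal H[\phi_i(x_i^k)], & s&=\mathcal H[\phi_i(x_i^k+\delta u_i^k)],\\
z&=\mathcal H[\tilde f_i(x_i^k,\sigma_i^k)], & p&=\mathcal H[\tilde f_i(x_i^k+\delta u_i^k,s_i^k)].
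\end{aligned}\tag{2}
$$

**Assumption 3 (*Exploration*).** The process $(u_k,\hat u_k)_{k\in\mathbb Z}$ is stationary and ergodic, with finite moments of all orders. There are scalars $r_i(t)$ such that, for $t\geq0$,

$$
E[\hat u_i^k(u_j^{k-t})^\top]=\begin{cases}r_i(t)I,& j=i,\\ 0,& j\ne i.\end{cases}\tag{3}
$$

We call the exploration *matched* if $\hat u=u$ and $r_i(0)=1$ for all $i$. This is the architecture of [1], and it is our main concern.

- `ARGFree` uses matched white Gaussian noise.
- `ARGFree-EM`, with momentum matrices $\kappa I$, isotropic noise and stationary initialization, is the matched Gaussian case $r_i(t)=\kappa^t$. Its covariance normalization amounts to rescaling $\delta$.

Assumption 3 also allows non-Gaussian signals, such as sinusoids with independent uniform phases and generic frequencies.

**Problem 1 (*Exploration design*).** Decide whether some matched exploration makes (2) settle at $x^*$ for all costs satisfying Assumption 2. If none does, find the smallest achievable bias.

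### B. Preliminaries

*a) The tracker as a filter.* By induction, $y=\mathcal H[v]$ satisfies $y_i^k=\sum_{t=0}^k\sum_jH^{(t)}_{ij}v_j^{k-t}$, where

$$
H^{(0)}=I,\qquad H^{(t)}=A^t-A^{t-1}=(A-I)(A-J)^{t-1}\quad(t\ge1).
$$

Thus $\|H^{(t)}\|\le2\rho_A^{t-1}$ for $t\ge 1$, and $H(\zeta):=\sum_tH^{(t)}\zeta^t$ converges absolutely for $|\zeta|\le1$. Moreover,

$$
H(1)=J,\qquad H(\zeta)=(1-\zeta)(I-\zeta A)^{-1}\quad(\zeta\neq1). \tag{4}
$$

For a power series $\Phi(\zeta)=\sum_t\Phi_t\zeta^t$ with real, absolutely summable coefficients, define

$$
\langle\Phi\rangle_i:=\sum_{t\ge0}\Phi_t\,r_i(t).
$$

*b) Stationary sequences.* For matched exploration, Herglotz's theorem gives a probability measure $\Lambda_i$ on the unit circle with $r_i(t)=\int\zeta^t\,d\Lambda_i$. Hence

$$
\langle\Phi\rangle_i=\int\operatorname{Re}\Phi\,d\Lambda_i. \tag{5}
$$

We also use the maximal ergodic inequality in $L^2$.

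**Lemma 1 ([9, Ch. 1]).** If $\eta_1,\eta_2,\dots$ is a nonnegative stationary sequence and $\eta^*:=\sup_{l\ge1}(\eta_1+\dots+\eta_l)/l$, then $E[(\eta^*)^2]\le4E[\eta_1^2]$.

## III. The limit of `ARGFree`: characterization and convergence guarantees

Set

$$
c_i:=\langle H_{ii}\rangle_i,\qquad W_{ij}:=\langle H_{ij}H_{ji}\rangle_i ,
$$

and define the *mean field* $F=\operatorname{col}(F_1,\dots,F_N)$ by

$$
F_i(x):=c_i\nabla_1\tilde f_i(x_i,\sigma_{\rm f}(x))+\nabla\phi_i(x_i)\sum_jW_{ij}\nabla_2\tilde f_j(x_j,\sigma_{\rm f}(x)). \tag{6}
$$

The product $H_{ij}H_{ji}$ describes a round trip. The perturbation travels from $i$ to $j$ through the aggregate tracker, and its effect returns through the cost tracker.

**Theorem 2 (*Limit of the iterates*).** Let Assumptions 1–3 hold. Suppose that $F$ is strongly monotone for some inner product on $\mathbb R^n$, and let $x^\circ$ be its unique zero. There are $C,\nu,\alpha_0>0$ and a function $\varepsilon(\alpha)$, tending to zero as $\alpha\to0$, such that

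$$
E\big[\min\{1,\|x_k-x^\circ\|^2\}\big]\le C\big(e^{-\nu\alpha k}+\varepsilon(\alpha)+\delta^2\big) \tag{7}
$$

for all $k\ge0$, $\alpha\le\alpha_0$ and $\delta\le1$. If $(u,\hat u)$ is centered Gaussian with absolutely summable covariances, one can take $\varepsilon(\alpha)=\alpha^{2/3}$.

Sections V-A to V-C contain the proof. When (7) holds, we say that the iterates *settle at* $x^\circ$. No relation between $\alpha$ and $\delta$ is required, and $x^\circ$ depends on neither parameter.

For comparison, $N\nabla_{x_i}f$ has the form (6) with $c_i=1$ and $W_{ij}=1/N$. When $c_i>0$, we therefore define the *cooperation weights* and the *defect* of agent $i$ as

$$
w_{ij}:=\frac{W_{ij}}{c_i},\qquad \Delta_i:=\sum_j\Big|w_{ij}-\frac1N\Big|.
$$

The exploration is *exact* if $c_i>0$ and $\Delta_i=0$ for every $i$.

**Proposition 3 (*The defect measures the bias*).** Let Assumptions 1–3 hold, with all $c_i>0$.

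(a) There are $\Delta_0,C'>0$, depending only on problem (1), such that if $\max_i\Delta_i\le\Delta_0$, the iterates settle at a point with $\|x^\circ-x^*\|\le C'\max_i\Delta_i$. In particular, exact exploration gives $x^\circ=x^*$.

(b) For the scalar problem

$$
\phi_i(x_i)=x_i,\qquad\tilde f_i(x_i,\sigma)=\tfrac12x_i^2+\ell_i\sigma, \tag{8}
$$

the iterates settle at a point with $x_i^\circ-x_i^*=\sum_j(1/N-w_{ij})\ell_j$. Hence $\Delta_i$ equals the largest value of $|x_i^\circ-x_i^*|$ over $\|\ell\|_\infty\le1$.

The proof is in Appendix A, together with that of the next result, which evaluates the two signals of [1].

**Proposition 4 (*White noise and momentum*).** Let $r_i(t)=\kappa^t$ with $\kappa\in[0,1)$, and let $\Pi:=(1-\kappa)(I-\kappa A)^{-1}$ be the personalized PageRank matrix. Under Assumption 1,

$$
c_i=\Pi_{ii},\qquad w_{ij}=\frac{\Pi_{ij}\Pi_{ji}}{\Pi_{ii}},\qquad\sum_{j\ne i}w_{ij}\le\kappa\Big(1-\frac1N\Big).
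$$

Thus neither signal is exact on any network.

For white noise, $\Pi=I$, and the limit does not depend on the network. Each $x_i^\circ$ is then a stationary point of

$$
y\mapsto\tilde f_i\big(y,\ \sigma_{\rm f}(x^\circ)+\phi_i(y)-\phi_i(x_i^\circ)\big).
$$

Agent $i$ considers only its own cost, and acts as if every agent copied its change of contribution. For $\phi_i(x_i)=x_i$, this is the first-order condition of Roemer's additive Kantian equilibrium [10].

## IV. Exploration design: impossibility and exactness

### A. Lazy undirected networks

We call the network *lazy undirected* if $A=A^\top\succeq0$. This covers $(I+P)/2$ for every symmetric stochastic matrix $P$, as well as $A=J$. For matched exploration, define the *roughness*

$$
R_i:=1-r_i(1)=\frac{1}{2n_i}E\|u_i^{k+1}-u_i^k\|^2 .
$$

**Theorem 5 (*No matched exploration is exact*).** Let Assumptions 1 and 3 hold, with $A=A^\top\succeq0$ and matched exploration. For every agent, $c_i>0$ and

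$$
\sum_{j\ne i}w_{ij}\le1-\frac1N-\frac{R_i}{16}. \tag{9}
$$

Moreover,

$$
\frac{(1-\rho_A)^2}{24}\min\{1,NR_i\}\ \le\ \Delta_i\ \le\ \frac{32}{(1-\rho_A)^2}\min\{1,NR_i\}. \tag{10}
$$

At least one $R_i$ is positive, so the exploration is not exact.

Section V-D contains the proof. Exactness imposes only $N$ linear equations on the infinite sequence $r_i$, and the designer may know $A$. Nevertheless, (9) shows that any agent whose signal varies in time underweights the rest of the network. One fixed problem exposes this: in (8) with $\ell_i=0$ and $\ell_j=1$ for $j\ne i$, every signal gives $x_i^\circ-x_i^*\ge R_i/16$. Appendix D shows that sharing randomness among the agents does not restore exactness.

By (10), small bias requires slow exploration. To quantify this, define the *coherence time*

$$
\tau_i:=\sum_{t\in\mathbb Z}r_i(|t|)^2 .
$$

For Gaussian signals, this is the factor by which correlation inflates the asymptotic variance of the empirical covariance of $u_i$.

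**Corollary 6 (*Optimal bias at a given coherence time*).** In the setting of Theorem 5, let $T\ge1$. With implied constants depending only on $\rho_A$:

(a) The infimum of $\Delta_i$ over matched signals with $\tau_i\le T$ is $\Theta(\min\{1,N/T^2\})$. This order is attained by

$$
u_i^k=\sqrt{\frac2{m+1}}\sum_{t=1}^m\sin\Big(\frac{\pi t}{m+1}\Big)v_i^{k-t},\qquad m=\Big\lfloor\frac{T+1}2\Big\rfloor, \tag{11}
$$

where the $v_i^k$ are independent standard Gaussian vectors.

(b) Momentum with $\kappa\in[0,1)$ and $\tau_i=T$ has $\Delta_i=\Theta(\min\{1,N/T\})$.

Appendix B contains the proof. The window in (11) is the classical one behind the Fejér–Korovkin kernel, and it requires no knowledge of the network. Reaching a small defect $\Delta$ takes coherence time of order $N/\Delta$ with momentum, and $\sqrt{N/\Delta}$ with (11). The dependence on $N$ remains even on the complete graph.

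### B. Directed rings

Let $S$ be the cyclic shift matrix. A *directed ring* has weights $A=(1-b)I+bS$ with $b\in(0,1)$. This matrix is normal and satisfies Assumption 1.

**Theorem 7 (*Exact exploration on directed rings*).** Consider a directed ring with $N\ge8$, and set

$$
\zeta_l:=\frac1{1-\mathrm i\,b\tan(l\pi/N)},\qquad l=1,2.
$$

There are explicit weights $\pi_0,\pi_1,\pi_2\ge0$, summing to one and depending only on $N$, for which the matched Gaussian exploration with

$$
r_i(t)=\pi_0\mathbf 1_{\{t=0\}}+\pi_1\operatorname{Re}(\zeta_1^t)+\pi_2\operatorname{Re}(\zeta_2^t) \tag{12}
$$

is exact. For every problem satisfying Assumption 2, (7) then holds with $x^\circ=x^*$ and $\varepsilon(\alpha)=\alpha^{2/3}$.

The weights are computed in Section V-E. To generate the signal, run the stationary recursion $Z_{k+1}=\zeta_lZ_k+v_{k+1}$ with circular complex Gaussian white noise, normalized so that $E|Z_k|^2=2$. Then $\operatorname{Re}Z_k$ has autocorrelation $\operatorname{Re}(\zeta_l^t)$. Each coordinate of $u$ is an independent copy of a weighted sum of white noise and two such signals.

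Together, Theorems 5 and 7 show that removing links can help. A bidirectional ring with lazy symmetric weights admits no exact matched signal. If $N\ge8$ and the links are used in one direction only, it does admit one.

### C. Unmatched exploration

Theorem 5 rests on the positivity of the measure in (5). Allowing $\hat u\ne u$ removes this constraint. If $u$ is standard white Gaussian noise and

$$
\hat u_i^k=\sum_{t=0}^mr(t)\,u_i^{k-t}, \tag{13}
$$

then (3) holds with any prescribed $r(0),\dots,r(m)$, and $r(t)=0$ for $t>m$.

**Proposition 8 (*Filtering the update direction*).** Let Assumption 1 hold.

(a) If $r(t)=1$ for $t\le m$, then, as $m\to\infty$, $c_i\to1/N$ and $\Delta_i=O(\vartheta^m)$ for every $\vartheta\in(\rho_A,1)$.

(b) Some filter (13) with $m=2N-2$, depending only on the eigenvalues of $A$, is exact.

Appendix C contains the proof. The first filter is a truncated eligibility trace (cf. [11]), and the second borrows the polynomial cancellation used in finite-time consensus [12]. Neither changes the queries or the message size of `ARGFree`.

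## V. Analysis

The proof of Theorem 2 is an averaging argument in the tradition of [13], arranged to handle unbounded signals and the memory of the trackers. In Sections V-A to V-C, $\mathbb R^n$ carries the inner product for which $F$ is strongly monotone. Constants $C$ may depend on the problem, $A$, $x_0$ and the law of the exploration, but not on $k$, $\alpha$, $\delta$ or the block length $m$ used below.

### A. Linearization of the update

Fix $\vartheta\in(\rho_A,1)$, so that $\sum_t\|H^{(t)}\|\vartheta^{-t}<\infty$. Define

$$
D_0:=1,\qquad D_{k+1}:=\vartheta D_k+\|x_{k+1}-x_k\|.
$$

For $0\le t\le k$, this gives

$$
D_{k-t}\le\vartheta^{-t}D_k,\qquad\|x_k-x_{k-t}\|\le\vartheta^{-t}D_k,\qquad1+\|x_k\|\le C\vartheta^{-k}D_k. \tag{14}
$$

Let $\Psi(x)$ collect the vectors

$$
\psi_j(x):=\nabla_1\tilde f_j(x_j,\sigma_{\rm f}(x)),\qquad\psi_{lj}(x):=\nabla\phi_l(x_l)\nabla_2\tilde f_j(x_j,\sigma_{\rm f}(x)).
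$$

By Assumption 2, the map $(y,P)\mapsto\nabla\phi_l(y)\nabla_2\tilde f_j(P)$ is Lipschitz. Hence so are $\Psi$ and $F$. Write the update in (2) as $x_{k+1}=x_k-\alpha g_k$.

**Lemma 9 (*Linearized update*).** There is a stationary ergodic sequence of matrices $\Xi_k$ and scalars $\xi_k\ge\|\Xi_k\|$, with all moments finite and not depending on $\alpha$ or $\delta$, such that $E[\Xi_k]\Psi=F$ and

$$
\|g_k-\Xi_k\Psi(x_k)\|\le\xi_k(D_k+\delta). \tag{15}
$$

*Proof.* Since $\sum_tH^{(t)}=J$,

$$
\sigma_i^k-\sigma_{\rm f}(x_k)=\sum_{t\le k}\sum_jH^{(t)}_{ij}\big(\phi_j(x_j^{k-t})-\phi_j(x_j^k)\big)-\sum_{t>k}\sum_jH^{(t)}_{ij}\phi_j(x_j^k).
$$

By (14), this has norm at most $CD_k$. Next, $e_j^k:=(s_j^k-\sigma_j^k)/\delta$ satisfies

$$
e_j^k=\sum_{t'\le k}\sum_lH^{(t')}_{jl}\int_0^1\nabla\phi_l(x_l^{k-t'}+\lambda\delta u_l^{k-t'})^\top u_l^{k-t'}\,d\lambda .
$$

Thus $\|e_j^k\|+\|u_k\|\le CM_k$, where $M_k:=\sum_{t\ge0}\|H^{(t)}\|\,\|u_{k-t}\|$.

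Integrating $\nabla\tilde f_j$ along the segment $P_j^k(\lambda):=(x_j^k,\sigma_j^k)+\lambda\delta(u_j^k,e_j^k)$ now gives the identity

$$
\frac{p_i^k-z_i^k}\delta=\sum_{j,t}H^{(t)}_{ij}(u_j^{k-t})^\top\psi_j^{k,t}+\sum_{j,l,t,t'}H^{(t)}_{ij}H^{(t')}_{jl}(u_l^{k-t-t'})^\top\psi_{lj}^{k,t,t'}. \tag{16}
$$

Here $t,t'\ge0$, and

$$
\begin{aligned}
\psi_j^{k,t}&:=\int_0^1\nabla_1\tilde f_j(P_j^{k-t}(\lambda))\,d\lambda,\\
\psi_{lj}^{k,t,t'}&:=\int_0^1\!\!\int_0^1\nabla\phi_l(x_l^{k-t-t'}+\lambda'\delta u_l^{k-t-t'})\,\nabla_2\tilde f_j(P_j^{k-t}(\lambda))\,d\lambda\,d\lambda'.
\end{aligned}
$$

These vectors are set to zero when $t>k$ and $t+t'>k$, respectively.

Lipschitz continuity, (14) and the two preceding bounds yield

$$
\|\psi_{lj}^{k,t,t'}-\psi_{lj}(x_k)\|\le C\big(\vartheta^{-t-t'}D_k+\delta M_{k-t}+\delta M_{k-t-t'}\big).
$$

For $t+t'>k$, this follows from the last inequality of (14). The same bound, with $t'=0$, holds for $\psi_j^{k,t}-\psi_j(x_k)$.

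Define $\Xi_k$ as the linear map obtained by replacing $\psi_j^{k,t}$ and $\psi_{lj}^{k,t,t'}$ in (16) by the components $\psi_j$ and $\psi_{lj}$ of its argument, and multiplying the $i$th expression by $\hat u_i^k$. Then (15) and $\|\Xi_k\|\le\xi_k$ hold with

$$
\xi_k:=C(1+\|\hat u_k\|)\sum_{t,t'}\|H^{(t)}\|\,\|H^{(t')}\|\,\vartheta^{-t-t'}(1+M_{k-t}+M_{k-t-t'})^2 .
$$

Both $\Xi_k$ and $\xi_k$ are fixed functions of the time-shifted exploration process. Their moments are finite by the Minkowski and Hölder inequalities. By (3), taking the expectation of $\Xi_k$ retains only $j=i$ in the first sum and $l=i$ in the second. This gives (6). ∎

### B. Bound over one block

Set $V_k:=\|x_k-x^\circ\|+D_k$ and $U_k:=1+V_k$. After multiplying $\xi_k$ by a constant, Lemma 9 and $\delta\le1$ give

$$
\|x_{k+1}-x_k\|\le\alpha\xi_kU_k,\qquad U_{k+1}\le(1+2\alpha\xi_k)U_k. \tag{17}
$$

Let $m:=\lceil\alpha^{-2/3}\rceil$ and $h:=\alpha m$. Since $F$ is Lipschitz and strongly monotone, there is $\nu>0$ such that, for all small $\alpha$ and all $x$,

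$$
\|x-hF(x)-x^\circ\|\le(1-\nu h)\|x-x^\circ\|,\qquad\nu h\le\tfrac14,\qquad\vartheta^m\le\tfrac12 .
$$

Consider a block $k_0\le k<k_0+m$. Write $x,D,V,U$ for values at $k_0$, use primes for values at $k_0+m$, and use bars for averages over the block. Define

$$
\eta:=C_0\Big(\|\bar\Xi-E\Xi_0\|+h\bar\xi^{\,2}+\delta\bar\xi+\frac1m\sum_k\vartheta^{k_0+m-1-k}\xi_k\Big).
$$

We claim that, for a large enough constant $C_0\ge16$,

$$
1+V'\le e^{h\eta}\big(1+(1-\nu h)V\big). \tag{18}
$$

In both cases below we use $U\le\frac43(1+(1-\nu h)V)$.

*Case $h\bar\xi>1/4$.* By (17), $1+V'\le e^{2h\bar\xi}U$. The claim follows because

$$
\tfrac43e^{2h\bar\xi}\le e^{4h\bar\xi}\le e^{16h^2\bar\xi^2}\le e^{h\eta}.
$$

*Case $h\bar\xi\le1/4$.* Within the block, (17) gives

$$
U_k\le2U,\qquad \|x_k-x\|\le2h\bar\xi U,\qquad D_k\le D+2h\bar\xi U.
$$

Decompose the displacement as

$$
x-x'=hF(x)+h(\bar\Xi-E\Xi_0)\Psi(x)+\alpha\sum_k\Xi_k\big(\Psi(x_k)-\Psi(x)\big)+\alpha\sum_k\big(g_k-\Xi_k\Psi(x_k)\big).
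$$

The last three terms have norms at most $Ch\|\bar\Xi-E\Xi_0\|U$, $Ch^2\bar\xi^2U$ and $D/4+2h^2\bar\xi^2U+h\delta\bar\xi$, respectively. Also,

$$
D'\le\tfrac12D+2\alpha U\sum_k\vartheta^{k_0+m-1-k}\xi_k .
$$

Adding these estimates gives $V'\le(1-\nu h)V+\frac34h\eta U$ for large $C_0$, which implies (18).

### C. Proof of Theorem 2

Fix $k$ and let $L:=\lfloor k/m\rfloor$. For $l\ge1$, let $\eta_l$ be the variable $\eta$ of the block starting at $k-lm$. It depends only on the exploration, so it is defined for every $l$, and the sequence is stationary. Moreover,

$$
E[\eta_1^2]\le C(\omega_m+h^2+\delta^2+m^{-2}),\qquad\omega_m:=E\|\bar\Xi-E\Xi_0\|^2. \tag{19}
$$

Since $e^a-1\le ae^a$, inequality (18) gives $V'\le e^{h\eta}(e^{-\nu h}V+h\eta)$. Iterating, with $\Sigma_l:=\eta_1+\dots+\eta_l$, we obtain

$$
V_k\le e^{h\Sigma_L-\nu hL}\,V_{k-Lm}+\sum_{l=1}^Lh\eta_l\,e^{h\Sigma_l-\nu h(l-1)} .
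$$

Let $\eta^*$ be as in Lemma 1, and set $q:=e^{-\nu h/2}$. Summation by parts gives

$$
\sum_{l\ge1}\eta_lq^l=(1-q)\sum_{l\ge1}\Sigma_lq^l\le\frac{q\,\eta^*}{1-q}\le\frac{2\eta^*}{\nu h}.
$$

Consider the event on which $\eta^*\le\nu/2$ and $\alpha(\xi_0+\dots+\xi_{m-1})\le1$. There, (17) gives $V_{k-Lm}\le e^2U_0$, and therefore

$$
V_k\le C\big(e^{-\nu\alpha k/2}+\eta^*\big).
$$

By Lemma 1 and Markov's inequality, the complementary event has probability at most $C(E[\eta_1^2]+h^2)$. Using Lemma 1 again, together with (19) and $h\le2\alpha^{1/3}$, we obtain (7) with $\varepsilon(\alpha)=\omega_m+\alpha^{2/3}$. The mean ergodic theorem gives $\omega_m\to0$.

Finally, each entry of $\Xi_k$ is an absolutely summable linear combination of products of a coordinate of $\hat u_k$ and a coordinate of $u_{k-t}$. In the Gaussian case, Isserlis' formula bounds the variance of the block average of such a product by $C/m$, uniformly in $t$. Minkowski's inequality then gives $\omega_m\le C/m\le C\alpha^{2/3}$. ∎

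### D. Proof of Theorem 5

We prove the required inequalities at each frequency and then integrate. Fix $|\zeta|=1$, and set $y:=1-\operatorname{Re}\zeta\in[0,2]$. Note that $\int y\,d\Lambda_i=R_i$.

*Step 1: the eigenvalues lie in a strip of width one.* The matrix $H(\zeta)$ is diagonal in a real orthonormal eigenbasis of $A$. Its eigenvalue on $\mathbf 1$ is $h_1=1$. The other eigenvalues are $h_\lambda=(1-\zeta)/(1-\lambda\zeta)$ with $\lambda\in[0,\rho_A]$. Writing $d_\lambda:=|1-\lambda\zeta|^2=(1-\lambda)^2+2\lambda y$, we have

$$
\operatorname{Re}h_\lambda=\frac{(1+\lambda)y}{d_\lambda},\qquad|h_\lambda|^2=\frac{2y}{d_\lambda}. \tag{20}
$$

We claim that every eigenvalue satisfies

$$
y/2\le\operatorname{Re}h_\lambda\le1+y/2. \tag{21}
$$

This is clear for $h_1$. For the others, the lower bound follows from $d_\lambda\le(1+\lambda)^2\le2(1+\lambda)$. For the upper bound, write

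$$
\operatorname{Re}h_\lambda-1=\frac{(1-\lambda)\big(y-(1-\lambda)\big)}{d_\lambda}.
$$

This is nonpositive if $y\le1-\lambda$. Otherwise $\lambda\ge0$ gives $d_\lambda\ge(1-\lambda)(1+\lambda)$, while $y\le2$ gives $y-(1-\lambda)\le(1+\lambda)y/2$. This proves (21).

*Step 2: round trips form a variance.* Let $X$ be the random eigenvalue of $H(\zeta)$ obtained by selecting each basis vector $v$ with probability $v_i^2$. Then $H_{ii}=E[X]$ and $\sum_jH_{ij}H_{ji}=E[X^2]$. Consequently,

$$
\operatorname{Re}\sum_{j\ne i}H_{ij}H_{ji}=\operatorname{Var}(\operatorname{Re}X)-\operatorname{Var}(\operatorname{Im}X).
$$

By (21), the variable $\operatorname{Re}X-y/2$ takes values in $[0,1]$. If $a$ denotes its mean, its variance is at most $a(1-a)$. It follows that

$$
\operatorname{Re}\Big[\Big(1-\frac1N\Big)H_{ii}-\sum_{j\ne i}H_{ij}H_{ji}\Big]\ge\Big(1-\frac1N\Big)\frac y2+a\Big(a-\frac1N\Big).
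$$

The vector $\mathbf 1/\sqrt N$ is selected with probability $1/N$, so $a\ge(1-y/2)/N$. The last term above is negative only when $a<1/N$, and it is then at least $-y/(2N^2)$. The right-hand side is therefore at least $(1-N^{-1}-N^{-2})y/2\ge y/8$. Integrating by (5) gives

$$
\Big(1-\frac1N\Big)c_i-\sum_{j\ne i}W_{ij}\ge\frac{R_i}8 . \tag{22}
$$

By (21), $1/N\le c_i\le2$. Dividing (22) by $c_i$ proves (9).

*Step 3: two-sided bounds.* Let $K:=H(\zeta)-J$ and $\Gamma:=(1-\rho_A)^{-2}$. By (20), $\|K\|^2\le2\Gamma y$ and $\|\operatorname{Re}K\|\le2\Gamma y$. By (21), $\operatorname{Re}K_{ii}\ge(1-1/N)y/2\ge y/4$. Hence

$$
\frac1N+\frac{R_i}4\le c_i\le\frac1N+2\Gamma R_i. \tag{23}
$$

Next,

$$
H_{ij}H_{ji}-\frac{H_{ii}}N=K_{ij}^2+\frac{2K_{ij}-K_{ii}}N .
$$

The absolute values of the real parts, summed over $j$, total at most $\|K\|^2+3\|\operatorname{Re}K\|\le8\Gamma y$. After integration, this and (22) give $R_i/8\le c_i\Delta_i\le8\Gamma R_i$. By (23),

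$$
\frac{NR_i}{8(1+2\Gamma NR_i)}\le\Delta_i\le\frac{8\Gamma NR_i}{1+NR_i/4},
$$

and (10) follows because $\Gamma\ge1$.

Finally, if $R_i=0$, then $u_i^k$ is constant in time. By ergodicity it is a deterministic vector, which is nonzero since $r_i(0)=1$. By (3), this can happen for at most one agent. ∎

### E. Proof of Theorem 7

Set $\beta:=b\zeta/(1-(1-b)\zeta)$. For $|\zeta|<1$, equation (4) and $S^N=I$ give

$$
H(\zeta)=(1-\beta)(I-\beta S)^{-1}=G\sum_{t=0}^{N-1}\beta^tS^t,\qquad G:=\frac{1-\beta}{1-\beta^N}.
$$

The directed distances from $i$ to $j$ and from $j$ to $i$ sum to $N$. Thus

$$
H_{ii}=G,\qquad H_{ij}H_{ji}=G^2\beta^N\quad\text{for all }j\ne i .
$$

To a sequence $r$, associate the triple $\mathcal T(r):=(\langle G\rangle,\langle G^2\rangle,\langle G^2\beta^N\rangle)$, which is linear in $r$. Exactness means that $\mathcal T(r)$ is a positive multiple of $(1,1/N,1/N)$.

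For white noise, $\mathcal T=(1,1,0)$. For $r(t)=\operatorname{Re}(\zeta_l^t)$, we have $\langle\Phi\rangle=\operatorname{Re}\Phi(\zeta_l)$. Put $\varphi_l:=l\pi/N$. At $\zeta=\zeta_l$ we find $1/\beta=1-\mathrm i\tan\varphi_l$, so

$$
\beta=e^{\mathrm i\varphi_l}\cos\varphi_l,\qquad1-\beta=-\mathrm ie^{\mathrm i\varphi_l}\sin\varphi_l,\qquad\beta^N=(-1)^l\cos^N\varphi_l=:\chi_l .
$$

In particular, $\beta^N$ is real. With $\theta_l:=\cos2\varphi_l$ and $G_l:=\sin^2\varphi_l/(1-\chi_l)>0$, we obtain

$$
\mathcal T\big(\operatorname{Re}(\zeta_l^t)\big)=G_l\Big(1,\ \frac{-\theta_l}{1-\chi_l},\ \frac{-\theta_l\chi_l}{1-\chi_l}\Big).
$$

Since $N\ge8$, both $\theta_l$ are nonnegative. We can therefore equalize the last two entries by adding white noise:

$$
r^{(l)}(t):=\frac{G_l^{-1}\operatorname{Re}(\zeta_l^t)+\theta_l\mathbf 1_{\{t=0\}}}{1+\theta_l}.
$$

This sequence satisfies

$$
\mathcal T(r^{(l)})=(1,\Omega_l,\Omega_l),\qquad\Omega_l:=\frac{\theta_l}{1+\theta_l}\cdot\frac{-\chi_l}{1-\chi_l}.
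$$

It remains to show that $1/N$ lies between $\Omega_2$ and $\Omega_1$. As $\chi_2\in(0,1)$, we have $\Omega_2\le0$. By concavity of $\log\cos$, the quantity $\cos^N(\pi/N)$ increases with $N$. Therefore

$$
-\chi_1\ge\cos^8\frac\pi8=\Big(\frac{2+\sqrt2}4\Big)^4>\frac12,\qquad\theta_1\ge\cos\frac\pi4>\frac23 .
$$

Hence $\Omega_1>\frac25\cdot\frac13>\frac18\ge\frac1N$. The sequence

$$
\tilde r:=\Big(\frac1N-\Omega_2\Big)r^{(1)}+\Big(\Omega_1-\frac1N\Big)r^{(2)}
$$

is thus a positive combination, and $\mathcal T(\tilde r)=(\Omega_1-\Omega_2)(1,1/N,1/N)$.

The normalized sequence $\tilde r/\tilde r(0)$ has the form (12) and is exact. Its weights do not involve $b$. It is absolutely summable because $|\zeta_l|<1$, so Proposition 3(a) and Theorem 2 give the convergence statement. ∎

## VI. Application to robotic formation control

The formation problem of [1, Sec. VII] allows a direct check of the white-noise limit. Robot $i$ has a target $\bar x_i$, and

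$$
\phi_i(x_i)=x_i,\qquad\tilde f_i(x_i,\sigma)=\frac\gamma2\|x_i-\bar x_i\|^2+\frac12\|x_i-\sigma\|^2,\qquad \gamma>0 .
$$

The optimizer is $x_i^*=(\gamma\bar x_i+\sigma_{\rm f}(\bar x))/(1+\gamma)$. For white noise, (6) reduces to $F_i(x)=\gamma(x_i-\bar x_i)$. Theorem 2 therefore predicts that the robots settle at their targets and disregard cohesion.

Indeed, in (2) the difference $s_i^k-(x_i^k+\delta u_i^k)$ is determined by $u_0,\dots,u_{k-1}$. Thus $p_i^k-z_i^k$ equals $\frac\gamma2\|x_i^k+\delta u_i^k-\bar x_i\|^2$ plus a term determined by those same variables. All iterates are polynomials in Gaussian variables, so they are integrable. Conditioning on the past gives

$$
E[x_i^k]-\bar x_i=(1-\alpha\gamma)^k(x_i^0-\bar x_i) \tag{24}
$$

for every network and all $\alpha,\delta>0$. For $\gamma=2$, the value used in [1], and any $\alpha<1$, the limiting mean of robot $i$ misses $x_i^*$ by $\frac13\|\bar x_i-\sigma_{\rm f}(\bar x)\|$.

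Reducing $\delta$ therefore cannot make the error small, contrary to the interpretation given to [1, Thm. 7]. There is no formal contradiction with that theorem, which assumes that $f$ is both strongly convex and globally Lipschitz. No function on $\mathbb R^n$ has both properties. Identity (24) concerns Algorithm 1 of [1] as printed, and we have not attempted to reproduce the simulations reported there.

The formation problem does satisfy Assumption 2. The robots therefore settle at $x^*$ under the signal (12) on a directed ring, or under the filter of Proposition 8(b) on any network.

## VII. Conclusions

The autocorrelation of the exploration signal determines which equilibrium `ARGFree` computes. On lazy undirected networks, every stationary matched signal is biased, and a sine window achieves the optimal order of bias for its coherence time. On directed rings with at least eight agents, white noise combined with two damped oscillations gives exactly the cooperative weights.

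The impossibility result concerns the recursion (2), and does not restrict other gradient-free methods. It also leaves open symmetric weight matrices with negative eigenvalues. A classification of all networks that admit exact matched exploration remains to be found.

## Appendix A: Proofs of Propositions 3 and 4

*Proposition 3.* The rescaled field $\hat F_i:=F_i/c_i$ satisfies

$$
\hat F_i=N\nabla_{x_i}f+\sum_j(w_{ij}-1/N)\psi_{ij}.
$$

The maps $\psi_{ij}$ are Lipschitz. For small $\max_i\Delta_i$, the field $\hat F$ is therefore $(N\mu/2)$-strongly monotone in the Euclidean inner product. Then $F$ is strongly monotone for the inner product $\sum_ix_i^\top y_i/c_i$, and Theorem 2 applies. Moreover,

$$
\|x^\circ-x^*\|\le\frac{2\|\hat F(x^*)\|}{N\mu}\le C'\max_i\Delta_i .
$$

For (8), the field $F_i(x)=c_i(x_i+\sum_jw_{ij}\ell_j)$ is strongly monotone, and $x_i^*=-\frac1N\sum_j\ell_j$. This gives (b). ∎

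*Proposition 4.* Here $\langle\Phi\rangle_i=\Phi(\kappa)$ and $H(\kappa)=\Pi$, which gives the two formulas. The matrix $\Pi$ is nonnegative and doubly stochastic. Its $i$th column $v$ satisfies $v_j=\kappa(Av)_j\le\kappa\max_lv_l$ for $j\ne i$. The maximum is therefore attained at $i$, so $\Pi_{ii}\ge1/N$ and $\Pi_{ji}\le\kappa\Pi_{ii}$. Consequently,

$$
\sum_{j\ne i}w_{ij}\le\kappa(1-\Pi_{ii})\le\kappa(1-1/N).\qquad∎
$$

## Appendix B: Proof of Corollary 6

The triangle inequality in $L^2$ gives $1-r_i(t)\le t^2R_i$. A finite $\tau_i$ thus forces $R_i>0$, and $r_i(t)\ge1/2$ for $t\le t_0:=(2R_i)^{-1/2}$. At least $t_0$ integers satisfy $|t|\le t_0$, so $\tau_i\ge t_0/4$. Hence $\tau_i\le T$ implies $R_i\ge1/(32T^2)$.

For (11), $r_i(t)=0$ when $t\ge m$, so $\tau_i\le2m-1\le T$. The identity $\sin((t-1)a)+\sin((t+1)a)=2\cos a\sin(ta)$ gives $r_i(1)=\cos(\pi/(m+1))$. Since $m+1\ge T/2$, we obtain $R_i\le2\pi^2/T^2$.

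For momentum, $R_i=1-\kappa$ and $\tau_i=(1+\kappa^2)/(1-\kappa^2)$, so $R_i\tau_i\in[1/2,1]$. Both claims now follow from (10). ∎

## Appendix C: Proof of Proposition 8

Let $\Phi$ be $H_{ii}$ or $H_{ij}H_{ji}$. Its value at $\zeta=1$ is $1/N$ or $1/N^2$, respectively. In case (a),

$$
|\langle\Phi\rangle_i-\Phi(1)|\le\sum_{t>m}|\Phi_t|=O(\vartheta^m),
$$

which proves the claim.

For (b), let $A_\perp$ be the restriction of $A$ to $\mathbf 1^\perp$, and set $Q(\zeta):=\det(I-\zeta A_\perp)$. Then $Q(1)\ne0$. By (4) and Cramer's rule, $Q$ and the entries of $QH$ are polynomials of degree at most $N-1$. Hence $Q^2\Phi$ is a polynomial of degree at most $m=2N-2$.

Let $q_t$ be the coefficients of $Q^2/Q(1)^2$, and choose $r(t):=\sum_{t'\le m-t}q_{t'}$. Then

$$
\langle\Phi\rangle_i=\sum_{t+t'\le m}\Phi_tq_{t'}=\Phi(1).
$$

Thus $c_i=1/N$ and $W_{ij}=1/N^2$. ∎

## Appendix D: Correlation across agents

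Let $A=A^\top\succeq0$. Take scalar matched signals with all $R_l>0$, and drop the requirement in (3) that different agents be uncorrelated. That requirement entered the proof of Theorem 2 only in the evaluation of $E[\Xi_0]\Psi$. The theorem therefore holds with $F:=E[\Xi_0]\Psi$.

Fix $i$. In (8), take $\ell_i=0$ and $\ell_j=1$ for $j\ne i$, and replace $\phi_j$ by zero for $j\ne i$. Then $F(x)=Bx+F(0)$, where $B_{jl}=\sum_tH^{(t)}_{jl}E[u_j^0u_l^{-t}]$.

For a fixed $x$, set $v_k:=\operatorname{col}(x_1u_1^k,\dots,x_Nu_N^k)$. Expand $v_k$ in the eigenbasis of $A$, and apply Herglotz's theorem and the lower bound in (21) to each component. This gives

$$
x^\top Bx=\sum_tE[v_0^\top H^{(t)}v_{-t}]\ge\tfrac14E\|v_1-v_0\|^2=\tfrac12\sum_lR_lx_l^2 .
$$

Thus $F$ is strongly monotone, and the iterates settle at its zero $x^\circ$.

The optimizer has $x_i^*=-(1-1/N)$ and $x_j^*=0$ for $j\ne i$. Only the autocorrelation of $u_i$ enters $F_i(x^*)$, so (22) applies:

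$$
F_i(x^*)=-\Big(1-\frac1N\Big)c_i+\sum_{j\ne i}W_{ij}\le-\frac{R_i}8<0 .
$$

Hence $x^\circ\ne x^*$. ∎
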